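# The information cost of deterministic quantum transition kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare deterministic and non-deterministic transition kernels from a classical source to a $d$-dimensional quantum system. A kernel is deterministic if its values are pure states, and information is the Holevo quantity. For a utility operator rotated by a Haar-random unitary, we find the least information per letter of a deterministic kernel with given expected utility. The answer allows blocks of any length and is accurate to $O(\ln\ln d)$. The method also gives, to the same accuracy, the asymptotic rates of visible compression without shared entanglement for the unitary orbit of any state. The largest rate of a source with information at most $\lambda$ is shown to be $(1-e^{-\lambda})\ln d$ with common randomness and $\min\{1,2(1-e^{-\lambda})\}\ln d$ without it, up to $O(\ln\ln d)$. If $d$ is a power of two, then an explicit source with less than one bit of information has rate exactly $\ln d$ without common randomness. In infinite dimension, we construct sources for which zero loss needs arbitrarily little information, while every deterministic kernel has infinite expected loss or infinite information.

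## 1 Introduction

The question studied here can be seen in a small example. Let $d$ be even, let $b$ be a uniformly random subset of $\{1,\dots,d\}$ of size $d/2$, and suppose that we must output an element of $b$. The kernel choosing an element uniformly communicates $\ln2$ nats. The function $\min b$ has mean less than $2$, and so it communicates less than $2\ln2$. Now let $b$ be a random subspace of $\mathbb C^d$ of dimension $d/2$, and suppose that we must output a state supported on $b$. The normalized projection again communicates $\ln2$. We shall see that choosing a unit vector in $b$ costs about $\frac12\ln d$, and that this remains the cost per letter when many such problems are solved together by an entangled vector.

Belavkin [4] studied the strict sub-optimality of deterministic kernels under constraints on information. He noted that the theory can be carried over to non-commutative algebras, and he gave an example in which the two kinds of kernels are separated by infinity. That example uses a Cauchy source with squared error, and a function with infinite image is charged the information it can carry under *some* input distribution. At the Cauchy input itself, rounding to the nearest integer has finite entropy and bounded error.

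In fact, no fixed classical source can give such a separation. By the strong functional representation lemma of Li and El Gamal [14], every kernel between Polish spaces with Shannon information $I$ is a mixture of functions whose mean output entropy is at most $I+\ln(I+1)+O(1)$ (see [13] for the optimal constant). Hence, if a non-negative loss can have finite mean with finite information, then a function achieves this too. We ask how large the separation can be when the output algebra is non-commutative.

This question is related to visible compression, in which a sender who knows $b$ must reproduce a state $\rho_b$ at a receiver. The rate is at least the Holevo information $\chi$ [3]. Without common randomness it is given by the regularized formulas of Horodecki [9] and Hayashi [7]. With common randomness it equals $\chi$ for commuting states, and Winter [23] conjectured that it always does. Polloreno [19] has recently disproved this and characterized the finite sources with rate $\chi$. His argument shows that the gap is positive, but does not estimate it.

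Large gaps are known in two other settings. One is blind compression, where the sender does not know $b$ [1]. The other is compression of a single random subspace state, studied by Jain, Radhakrishnan and Sen [10], Bab Hadiashar and Nayak [2], and Kundu and Lalonde [12]. Their bounds have the form $\ln d-O(1)$. They do not extend to independent copies in general, as our upper bounds will show. Our main task is thus to prove a lower bound that is uniform in the block length and has the correct constant.

In the next section we define kernels and codes, and two functionals that take the place of relative entropy. In Section 3 we represent any kernel by deterministic ones and prove a contraction inequality for one letter. Section 4 extends this inequality to blocks (Theorem 1), evaluates the optimal value function of deterministic kernels (Theorem 2) and constructs the separation by infinity (Theorem 3). In Section 5 we compute the compression rates of unitary orbits (Theorem 4), deduce the worst case for each value of $\chi$ (Corollary 1) and give a source that cannot be compressed at all without common randomness (Theorem 5). We end with a discussion.

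## 2 Preliminaries

Logarithms are natural. Hilbert spaces are finite-dimensional, except in Section 4.3. On $\mathcal H=\mathbb C^d$ we write $\tau=d^{-1}\operatorname{tr}$ and $\pi=1/d$. We denote by $S$ the von Neumann entropy, by $D$ the relative entropy, and by $F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1^2$ the fidelity. Identity tensor factors are omitted.

### 2.1 Kernels and information

**Definition 1 (Kernel).** Let $b$ be a random input with a fixed distribution. A *kernel* is a measurable family of states $\omega_b$. Its mean is $\bar\omega=\mathbb E\,\omega_b$, and its *information* is
$$\chi(\omega)=\mathbb E\,D(\omega_b\|\bar\omega)=S(\bar\omega)-\mathbb E\,S(\omega_b).$$
The kernel is *deterministic* if $\omega_b$ is almost surely pure. In this case $\chi(\omega)=S(\bar\omega)$.

Pure states are the extreme points of the state space, just as Dirac measures are in the commutative case.

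A *block kernel* of length $n$ has as its input $n$ independent copies $\mathbf b=(b_1,\dots,b_n)$. Its values are states on $\mathcal H^{\otimes n}\otimes\mathcal K$, where $\mathcal K$ is any auxiliary space. We call the $n$ output factors $A_1,\dots,A_n$.

Most of our lower bounds concern the *invariant source*, whose input is a Haar unitary $U$ on $\mathcal H$. We write $y_U=UyU^*$ for any operator $y$ on $\mathcal H$.

**Definition 2 (Profile).** The *profile* of a block kernel $\omega_{\mathbf U}$ for the invariant source is the state
$$\rho=\frac1n\sum_{i=1}^n\mathbb E\,U_i^*\,\omega_{\mathbf U}^{A_i}\,U_i ,$$
where $\omega^{A_i}_{\mathbf U}$ is the reduced state on $A_i$.

Thus, if the utility of a letter is the Hermitian operator $x_U$, then the expected utility per letter is $\operatorname{tr}\rho x$.

### 2.2 Codes

A *code* of length $n$ and size $M$ for a kernel $\rho_b$ on $\mathcal H$ assigns to each $\mathbf b$ a state on $\mathbb C^M$, and then applies a fixed quantum channel with output $\mathcal H^{\otimes n}$. Its error is the mean trace norm distance between the output and $\rho_{b_1}\otimes\dots\otimes\rho_{b_n}$. The rate $R$ is the infimum of $\limsup n^{-1}\ln M$ over sequences of codes whose error tends to zero.

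The rate $R_{\rm cr}$ is defined in the same way, except that the encoder and decoder may depend on a common random variable independent of $\mathbf b$. The output is averaged over this variable. Neither model has shared entanglement.

Dilating the decoder to an isometry turns a code into a block kernel with
$$S(\bar\omega)\le\ln M,\qquad \dim\mathcal K\le Md^n. \tag{1}$$
In the other direction, Schumacher compression [21] gives
$$R\le S(\bar\omega)\ \text{ if }\operatorname{tr}_{\mathcal K}\omega_b=\rho_b,\qquad R_{\rm cr}\le\mathbb E_Z\,S(\bar\omega^Z)\ \text{ if }\mathbb E_Z\,\omega^Z_b=\rho_b, \tag{2}$$
where $Z$ is independent of $b$. For the second bound, take $s>\mathbb E_ZS(\bar\omega^Z)$. The eigenvalues of $\bar\omega^{Z_1}\otimes\dots\otimes\bar\omega^{Z_n}$ exceeding $e^{-ns}$ number at most $e^{ns}$. Their expected sum tends to one by the law of large numbers, so it suffices to transmit the span of their eigenvectors.

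### 2.3 Some facts about entropy

We use the standard properties of $S$, $D$ and $F$ [22], including Holevo's bound, Uhlmann's theorem and the inequality $F\ge e^{-D}$. For states in dimension $N$ and a unit vector $\phi$,
$$S\Big(\sum p_j\xi_j\Big)\le H(p)+\sum p_jS(\xi_j),\qquad S(\xi)\le\ln2+(1-\langle\phi,\xi\phi\rangle)\ln N, \tag{3}$$
$$|S(\xi)-S(\xi')|\le\tfrac12\|\xi-\xi'\|_1\ln N+\ln2. \tag{4}$$

For independent inputs $b_1,\dots,b_n$, put $\omega_{\le i}=\mathbb E[\omega\mid b_1,\dots,b_i]$ and $K_i=\mathbb E\,D(\omega_{\le i}\|\omega_{\le i-1})$. Then
$$\sum_iK_i=\chi(\omega)\le S(\bar\omega),\qquad \mathbb E_{b_J}\,\chi\big(b_i\mapsto\mathbb E[\omega\mid b_J,b_i]\big)\le K_i \tag{5}$$
for every $J\subseteq\{1,\dots,i-1\}$. The sum telescopes, and the last inequality is joint convexity of $D$.

Define
$$h_\gamma(\xi\|\sigma)=\operatorname{tr}(\xi-\gamma\sigma)_+=\max_{0\le T\le1}\operatorname{tr}(\xi-\gamma\sigma)T .$$
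Frenkel's formula [6], in the form of [8, Corollary 2.3], states that
$$D(\xi\|\sigma)=\int_1^\infty\big[\gamma^{-1}h_\gamma(\xi\|\sigma)+\gamma^{-2}h_\gamma(\sigma\|\xi)\big]\,d\gamma .$$
Since $0\le h_\gamma\le1$, it gives
$$\int_1^\infty h_\gamma(\xi\|\sigma)\frac{d\gamma}\gamma\ \le\ D(\xi\|\sigma)\ \le\ 1+\int_1^\infty h_\gamma(\xi\|\sigma)\frac{d\gamma}\gamma. \tag{6}$$

Finally, on $\mathcal H\otimes\mathcal K$ let $\Pi Y=\pi\otimes\operatorname{tr}_{\mathcal H}Y$. This is the trace-preserving conditional expectation onto the operators on $\mathcal K$. It is an average of $d^2$ unitary conjugations, one of which is the identity. Hence $Y\le d^2\,\Pi Y$ for $Y\ge0$. Similarly, $Y\le d\,\Delta Y$ if $\Delta$ is the pinching in an orthonormal basis of $\mathcal H$.

### 2.4 Two information functionals

For a state $\rho$ on $\mathcal H$, put $r=d\rho$ and define
$$G_1(\rho)=1-F(\rho,\pi)=1-\tau(\sqrt r)^2,\qquad G_2(\rho)=\min_{0\le f\le\sqrt r}\big[1+\tau(f^2)-2\tau(f)^2\big],$$
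where $f$ is diagonal in an eigenbasis of $\rho$. Both functionals are continuous.

If $\rho$ is a normalized projection of rank $\delta d$, then
$$D(\rho\|\pi)=\ln(1/\delta),\qquad G_1(\rho)=1-\delta,\qquad G_2(\rho)=\min\{1,2(1-\delta)\}. \tag{7}$$
For the last formula, note that $\tau(f)^2\le\delta\tau(f^2)$ and $\tau(f^2)\le1$. The minimum is therefore attained at $f=0$ or $f=\sqrt r$.

**Proposition 1 (Dual descriptions).** *For every state $\rho$,*
$$G_1(\rho)=\sup\{1-\operatorname{tr}\rho\ell:\ \ell>0,\ \tau(\ell^{-1})\le1\},$$
$$G_2(\rho)\le\sup\{1-2\operatorname{tr}\rho\ell:\ \ell\ge0,\ \tau((\ell+\tfrac12)^{-1})\le1\}.$$
*In particular, $G_1$ is convex. Every minimizer in the definition of $G_2$ satisfies $f=\min\{\sqrt r,2\tau(f)\}\le2$.*

*Proof.* The Cauchy–Schwarz inequality gives $\tau(\sqrt r)^2\le\tau(r\ell)\tau(\ell^{-1})$. For $z\ge0$ write $z_t=(1-t)z+t$. With $z=\sqrt r/\tau(\sqrt r)$, the operators $\ell=z_t^{-1}$ are admissible, and $\operatorname{tr}\rho\ell\to\tau(\sqrt r)^2$ as $t\downarrow0$. This proves the first formula.

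The derivative of the objective of $G_2$ in the coordinate $f_j$ is $\frac2d(f_j-2\tau(f))$. This gives the stated form of a minimizer. The bound $f\le2$ follows from $\tau(f)\le\tau(\sqrt r)\le1$.

Suppose that a minimizer $f$ is non-zero. Take $z=f/\tau(f)\le2$ and $\ell=z_t^{-1}-\frac12$. At each coordinate in the support of $r$, either $z_j=2$ or $r_j=f_j^2$. Therefore $\operatorname{tr}\rho\ell\to\tau(f)^2-\frac12\tau(f^2)$, as required.

If $f=0$ is a minimizer, then the support projection $P$ of $\rho$ has $\tau(P)\le\frac12$, since otherwise a small multiple of $P$ would do better. The same construction with $z=2P$ gives $\operatorname{tr}\rho\ell\to0$. ∎

## 3 General properties of kernels

### 3.1 Deterministic representations

The following construction applies the Poisson selection rule of [14] to the Gaussian decomposition of a state due to Jozsa, Robb and Wootters [11].

**Proposition 2 (Deterministic representation).** *Let $\rho_b$ be any kernel on $\mathbb C^d$, and let $\sigma$ be a state. There are a random variable $Z$, independent of $b$, and deterministic kernels $\omega^Z_b$ such that $\mathbb E_Z\,\omega_b^Z=\rho_b$ and*
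$$\mathbb E_Z\,S(\bar\omega^Z)<\big(1-\mathbb E\,F(\rho_b,\sigma)\big)\ln d+3 .$$

*Proof.* By polar decomposition, choose $a_b$ with $a_ba_b^*=\rho_b$ and $\operatorname{tr}\sigma^{1/2}a_b=F(\rho_b,\sigma)^{1/2}$. Let $g$ be a standard complex Gaussian vector, and put $w_b(g)=\|a_bg\|^2$. Then $\mathbb E\,w_b=1$ and $\mathbb E\,w_b^2=1+\operatorname{tr}\rho_b^2\le2$.

Let $Z$ consist of the arrival times $t_1<t_2<\cdots$ of a unit Poisson process and of independent copies $g_j$ of $g$. Let $J$ minimize $t_j/w_b(g_j)$, and let $\theta$ be the minimum. By the mapping theorem for Poisson processes, $g_J$ has density $w_b$ with respect to the law of $g$, and $\theta$ is an independent exponential variable of mean one.

Given $(\theta,g_J)$, the other points form the original Poisson process restricted to $\{t>\theta w_b(g)\}$. The conditional mean of $J-1$ is thus at most $t_J=\theta w_b(g_J)$. Hence $\mathbb E\,J\le3$, and comparison with the geometric distribution gives $H(J)\le\ln(27/4)$.

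Let $\omega_b^Z$ be the pure state along $a_bg_J$. Its mean over $Z$ is $\mathbb E\,a_bgg^*a_b^*=\rho_b$. Let $\phi_j$ be the unit vector along $\sigma^{1/2}g_j$. By Cauchy–Schwarz,
$$\mathbb E_Z\langle\phi_J,\omega_b^Z\phi_J\rangle=\mathbb E\,\frac{|\langle\sigma^{1/2}g,a_bg\rangle|^2}{\|\sigma^{1/2}g\|^2}\ge\big|\mathbb E\langle\sigma^{1/2}g,a_bg\rangle\big|^2=F(\rho_b,\sigma).$$
For fixed $Z$, split $\bar\omega^Z$ according to the value of $J$ and apply both inequalities in (3). Averaging over $Z$ gives the claim with the constant $\ln(27/4)+\ln2<3$. ∎

### 3.2 Tests with small partial trace

We next show that, after multiplication by a fixed operator of small partial trace, a kernel with little information cannot correlate with a randomly rotated observable. The Gaussian case is a variant of the non-commutative Khintchine inequality. Its proof uses the information argument familiar from random access codes [18].

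Let $e_1,\dots,e_{d^2}$ be a Hilbert–Schmidt orthonormal basis of the Hermitian operators on $\mathcal H$. Put $X=d^{-1/2}\sum_jg_je_j$, where the $g_j$ are independent standard real Gaussians. This is the Gaussian unitary ensemble, for which
$$\mathbb E\,\tau(X^2)=1,\qquad\mathbb E\,(\operatorname{tr}X)^2=1,\qquad\mathbb E\,\tau(X^4)=2+d^{-2}. \tag{8}$$

**Proposition 3 (Gaussian input).** *Let $\omega_X$ be a kernel on $\mathcal H\otimes\mathcal K$ with information at most $K$. If $0\le T\le1$ and $\Pi T\le\eta$, then*
$$\mathbb E\operatorname{tr}(\omega_XTXT)\le\sqrt{2K\eta}.$$

*Proof.* Put $a_j=d^{-1/2}Te_jT$. Since $d^{-1}\sum_je_jYe_j=\Pi Y$, we have $\sum_ja_j^2=T\,\Pi(T^2)\,T\le\eta$.

For each $j$ separately, let $Y_j$ be the outcome of measuring $a_j$ in the state $\omega_X$. Holevo's bound and (5) give $\sum_jI(g_j;Y_j)\le K$. A law with mean $m$ has relative entropy at least $m^2/2$ from the standard Gaussian. Hence $\mathbb E\big(\mathbb E[g_j\mid Y_j]\big)^2\le2I(g_j;Y_j)$. Two applications of Cauchy–Schwarz now give
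$$\mathbb E\operatorname{tr}(\omega_XTXT)=\sum_j\mathbb E\,g_jY_j\le\sum_j\sqrt{2I(g_j;Y_j)\operatorname{tr}\bar\omega a_j^2}\le\sqrt{2K\eta}.\qquad∎$$

We pass to the Haar measure by a comparison in the spirit of Marcus and Pisier [17].

**Proposition 4 (Haar input).** *Let $d\ge2$, and let $\omega_U$ be a kernel on $\mathcal H\otimes\mathcal K$ for the invariant source, with information $K$. If $0\le T\le1$, $\Pi T\le\eta$ and $y$ is Hermitian with $\tau(y)=0$, then*
$$\mathbb E\operatorname{tr}(\omega_UTy_UT)\le6\|y\|\sqrt{K\eta}.$$

*Proof.* Write $y=\sum_jy_jp_j$ with orthogonal rank-one projections $p_j$. Put $c_j=\mathbb E\operatorname{tr}(\omega_UTUp_jU^*T)$, and number the projections so that $c_1\ge\dots\ge c_d$. Let $c_*$ be a median of the $c_j$, and let
$$C=\sum_j|c_j-c_*|=\sum_{j\le d/2}(c_j-c_{d+1-j}).$$
The left side of the claim equals $\sum_j(c_j-c_*)y_j$, which is at most $\|y\|C$.

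Independently of $U$, take the eigenvalues of a matrix from the Gaussian unitary ensemble, in uniformly random order. Let $W$ be the difference of the first two. By (8), $\mathbb E\,W^2=2+2/d$ and $\mathbb E\,W^4\le16(2+d^{-2})\le36$. Hölder's inequality gives
$$\mathbb E|W|\ge(\mathbb E\,W^2)^{3/2}(\mathbb E\,W^4)^{-1/2}\ge\sqrt2/3 .$$

In each pair of positions $(j,d+1-j)$ with $j\le d/2$, put the larger eigenvalue first. Call the resulting list $\Lambda$. The two entries of a pair then have means $\pm\frac12\mathbb E|W|$, and an unpaired entry has mean zero.

By unitary invariance, $X=U(\sum_j\Lambda_jp_j)U^*$ again belongs to the Gaussian unitary ensemble. The kernel $\mathbb E[\omega_U\mid X]$ has information at most $K$. Proposition 3 therefore gives
$$\tfrac12\,\mathbb E|W|\;C=\sum_jc_j\,\mathbb E\Lambda_j=\mathbb E\operatorname{tr}(\omega_UTXT)\le\sqrt{2K\eta}.$$
Thus $C\le6\sqrt{K\eta}$. ∎

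### 3.3 A contraction inequality

The next proposition is the main step. It says that if a kernel has small expected loss, then averaging over the input destroys a definite fraction of the distinguishability of its output from $\Pi\bar\omega$. The information $K$ enters only through a rescaling of $\gamma$, which will cost a logarithm in (6). The error term depends neither on $\dim\mathcal K$ nor on the norm of the loss.

**Proposition 5 (Contraction).** *Let $d\ge2$, and let $\omega_U$ be a kernel on $\mathcal H\otimes\mathcal K$ for the invariant source, with information $K$. Let $0<\varepsilon\le\alpha\le1$, and let $\ell\ge0$ satisfy $\tau((\ell+\alpha)^{-1})\le1$. Put*
$$\sigma=\Pi\bar\omega,\qquad L=\mathbb E\operatorname{tr}\omega_U\ell_U,\qquad k=(1+K)\,\varepsilon^{-6}.$$
*Then for all $\gamma\ge k$,*
$$h_\gamma(\bar\omega\|\sigma)\le L+\alpha\,\mathbb E\,h_{\gamma/k}(\omega_U\|\sigma)+11\varepsilon .$$

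*Proof.* Put $\eta=\varepsilon^4/(1+K)$, so that $\gamma\eta\ge\varepsilon^{-2}$.

*Step 1: a test with small partial trace.* Let $T_0$ project onto the positive part of $\bar\omega-\gamma\sigma$. Then $h_\gamma(\bar\omega\|\sigma)\le\operatorname{tr}\bar\omega T_0$ and $\operatorname{tr}\sigma T_0\le1/\gamma$.

Let $Q$ be the spectral projection of $\Pi T_0$ for $[0,\eta]$. It acts only on $\mathcal K$, and
$$\operatorname{tr}\bar\omega(1-Q)\le\eta^{-1}\operatorname{tr}(\bar\omega\,\Pi T_0)=\eta^{-1}\operatorname{tr}\sigma T_0\le\varepsilon^2 .$$
Put $T=QT_0Q$ and $s=\operatorname{tr}\bar\omega T$. The operator $\Pi T=Q(\Pi T_0)Q$ is bounded both by $\eta$ and by $\Pi T_0$. Moreover, $T_0\bar\omega^{1/2}$ and $T_0Q\bar\omega^{1/2}$ have Hilbert–Schmidt norms at most one and differ by at most $\varepsilon$ in that norm. Hence
$$\Pi T\le\eta,\qquad\operatorname{tr}\sigma T\le1/\gamma,\qquad h_\gamma(\bar\omega\|\sigma)\le s+2\varepsilon. \tag{9}$$

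*Step 2: tests depending on the input.* Let $z=(\ell+\alpha)^{-1}$, so that $0\le\alpha z\le1$. Let $P(U)$ be the spectral projection of $\alpha^2z_UTz_U$ for $(\varepsilon^2,\infty)$. Since $z_U$ commutes with $\sigma$,
$$\operatorname{tr}\sigma P(U)\le\varepsilon^{-2}\operatorname{tr}(\alpha^2z_U\sigma z_UT)\le\varepsilon^{-2}/\gamma .$$
The number $q=\mathbb E\operatorname{tr}\omega_UP(U)$ therefore satisfies
$$q\le\mathbb E\,h_{\gamma/k}(\omega_U\|\sigma)+\frac1{k\varepsilon^2}\le\mathbb E\,h_{\gamma/k}(\omega_U\|\sigma)+\varepsilon. \tag{10}$$

*Step 3: comparison of the tests.* Decompose
$$T=\ell_Uz_UT+\alpha P(U)z_UT+\alpha(1-P(U))z_UT .$$
The last term has norm at most $\varepsilon$, because $T^2\le T$. We apply the positive functional $Y\mapsto\mathbb E\operatorname{tr}\omega_UY$ and use Cauchy–Schwarz on the first two terms:
$$\begin{aligned}s&\le\sqrt{L\;\mathbb E\operatorname{tr}(\omega_UTz_U\ell_Uz_UT)}+\sqrt{\alpha q\;\mathbb E\operatorname{tr}(\omega_UT\alpha z_U^2T)}+\varepsilon\\&\le\tfrac12(L+\alpha q)+\tfrac12\,\mathbb E\operatorname{tr}(\omega_UTz_UT)+\varepsilon .\end{aligned}$$
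The second line uses $z(\ell+\alpha)z=z$. Proposition 4, applied to $y=z-\tau(z)$ with $\|y\|\le1/\alpha$, gives
$$\mathbb E\operatorname{tr}(\omega_UTz_UT)\le\tau(z)\operatorname{tr}\bar\omega T^2+6\alpha^{-1}\sqrt{K\eta}\le s+6\varepsilon .$$
It follows that $s\le L+\alpha q+8\varepsilon$. Together with (9) and (10), this proves the claim. ∎

## 4 Optimal deterministic kernels

### 4.1 Entropy of block kernels

From now on, let
$$\kappa_0(d)=7\ln\ln d+24,\qquad\kappa(d)=8\ln\ln d+35 .$$
For a block kernel, $S(Y\mid U_J)$ denotes the mean entropy of the reduced state of $\mathbb E[\omega_{\mathbf U}\mid U_J]$ on a collection $Y$ of factors. We write $A^n=A_1\cdots A_n$.

**Theorem 1 (Entropy of the mean state).** *Let $d\ge8$. Every block kernel for the invariant source, of any length $n$ and with profile $\rho$, satisfies*

1. $\dfrac1nS(\bar\omega)\ge G_1(\rho)\ln d-\kappa_0(d)$;
2. $\dfrac1nS(\bar\omega)\ge G_2(\rho)\ln d-\dfrac12\Big[\ln d-\dfrac1nS(A^n\mid\mathbf U)\Big]-\kappa_0(d)$.

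The proof of the second part replaces the letters one at a time by erasure channels. This device is due, in the classical case, to Samorodnitsky and to Polyanskiy and Wu [20].

*Proof.* Since $G_1,G_2\le1$, we may assume that $S(\bar\omega)\le n\ln d$. Take $\varepsilon=1/\ln d\le\frac12$ and $k_i=(1+K_i)\varepsilon^{-6}$, with $K_i$ as in (5). By concavity,
$$\frac1n\sum_i\ln k_i\le\ln(1+\ln d)+6\ln\ln d\le7\ln\ln d+\tfrac12. \tag{11}$$
For a loss operator $\ell$, put $L_i=\mathbb E\operatorname{tr}\omega^{A_i}_{\mathbf U}\ell_{U_i}$. Then $\sum_iL_i=n\operatorname{tr}\rho\ell$.

**1.** Fix $\ell>0$ with $\tau(\ell^{-1})\le1$. Apply Proposition 5 with $\alpha=\varepsilon$ to the kernel $U_i\mapsto\mathbb E[\omega_{\mathbf U}\mid U_i]$, regarding all factors except $A_i$ as auxiliary. Its information is at most $K_i$. If $\sigma_i$ denotes $\bar\omega$ with the factor $A_i$ replaced by $\pi$, we obtain
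$$h_{k_i}(\bar\omega\|\sigma_i)\le L_i+12\varepsilon .$$

Let $\Delta_i$ be the pinching in any basis of $A_i$, and let $\mu=\frac12(\Delta_i\bar\omega+\sigma_i)$. Since $\Delta_i\mu=\mu$, we have $D(\bar\omega\|\Delta_i\bar\omega)\le D(\bar\omega\|\mu)$. Also, $h_\gamma(\bar\omega\|\mu)$ is at most $L_i+12\varepsilon$ for $\gamma\ge2k_i$, and it vanishes for $\gamma\ge2d$. By (6),
$$D(\bar\omega\|\Delta_i\bar\omega)\le L_i\ln d+\ln(2k_i)+13. \tag{12}$$

The pinchings commute, and $S(\Delta_i\xi)-S(\xi)=D(\xi\|\Delta_i\xi)$ for every state $\xi$. Telescoping and data processing give
$$S(\Delta_1\cdots\Delta_n\bar\omega)-S(\bar\omega)\le\sum_iD(\bar\omega\|\Delta_i\bar\omega). \tag{13}$$

Now choose the bases independently from the Haar measure. For any state on $\mathbb C^d$, the outcome probabilities in a random basis satisfy $\mathbb E\sum_jp_j^2\le2/(d+1)$. Their mean entropy is thus at least $\ln(d/2)$. This also holds conditionally on the earlier bases and outcomes. The entropy of the pinched state is at least that of the outcomes, and so
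$$\mathbb E\,S(\Delta_1\cdots\Delta_n\bar\omega)\ge n\ln(d/2).$$
Combining this with (11)–(13) gives
$$\tfrac1nS(\bar\omega)\ge(1-\operatorname{tr}\rho\ell)\ln d-7\ln\ln d-15 .$$
Proposition 1 completes the proof of the first part.

**2.** Fix $\ell\ge0$ with $\tau((\ell+\frac12)^{-1})\le1$. First consider a one-letter kernel $\xi_U$ on $\mathcal H\otimes Y$, with $\sigma$, $L$ and $k$ as in Proposition 5, and take $\alpha=\frac12$. We bound $h_\gamma(\bar\xi\|\sigma)$ by one for $\gamma<k$ and by Proposition 5 for $k\le\gamma<d^2$. It vanishes for $\gamma\ge d^2$. Both sides of (6) then give
$$D(\bar\xi\|\sigma)\le\tfrac12\,\mathbb E\,D(\xi_U\|\sigma)+2L\ln d+\ln k+23 .$$
Since $\sigma=\pi\otimes\bar\xi^Y$, this is the same as
$$S(\bar\xi)-\ln d\ \ge\ \tfrac12S(\bar\xi^Y)+\tfrac12\big[\mathbb E\,S(\xi_U)-\ln d\big]-2L\ln d-\ln k-23. \tag{14}$$

Let $I$ be a uniformly random subset of $\{1,\dots,n\}$, and put $I_i=I\cap\{1,\dots,i\}$. Define
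$$\Phi_i=\mathbb E_I\Big[S(A_{I_i}A_{>i}\mathcal K\mid U_{I_i})-(|I_i|+n-i)\ln d\Big].$$
Fix $I_{i-1}=J$ and the value of $U_J$, and take $Y=A_JA_{>i}\mathcal K$. Apply (14) to the reduced state of $\mathbb E[\omega_{\mathbf U}\mid U_J,U_i]$ on $A_iY$, regarded as a kernel in $U_i$. Averaged over $U_J$, its loss is $L_i$ and its information is at most $K_i$, by (5) and data processing.

The two terms with weight $\frac12$ in (14) correspond to the cases $i\notin I$ and $i\in I$. Averaging, and using concavity of the logarithm, we obtain
$$\Phi_{i-1}\ge\Phi_i-2L_i\ln d-\ln k_i-23. \tag{15}$$

We have $\Phi_0=S(\bar\omega)-n\ln d$. To bound $\Phi_n$, use weak monotonicity and subadditivity of entropy for each value of $\mathbf U$:
$$S(A_I\mathcal K\mid\mathbf U)+S(A_{I^c}\mathcal K\mid\mathbf U)\ge S(A_I\mid\mathbf U)+S(A_{I^c}\mid\mathbf U)\ge S(A^n\mid\mathbf U).$$
The sets $I$ and $I^c$ have the same law, and conditioning on fewer inputs cannot decrease the entropy. Hence
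$$\Phi_n\ge\tfrac12S(A^n\mid\mathbf U)-\tfrac n2\ln d .$$
Summing (15) and using (11) proves the second part with $1-2\operatorname{tr}\rho\ell$ in place of $G_2(\rho)$. It remains to apply Proposition 1. ∎

### 4.2 Optimal value functions

Let $x$ be Hermitian, and let $\upsilon$ be smaller than its largest eigenvalue. Consider the invariant source with utility $x_U$. Define $\lambda(\upsilon)$ as the infimum of $\chi(\omega)/n$ over block kernels of all lengths whose expected utility per letter exceeds $\upsilon$. Define $\lambda_{\det}(\upsilon)$ in the same way, using only deterministic block kernels.

**Theorem 2 (Separation of the optimal values).** *Let $d\ge8$, and put $g(\upsilon)=\inf\{G_1(\rho):\operatorname{tr}\rho x>\upsilon\}$. Then*
$$\lambda(\upsilon)=\inf\{D(\rho\|\pi):\operatorname{tr}\rho x>\upsilon\},\qquad-\kappa_0(d)\le\lambda_{\det}(\upsilon)-g(\upsilon)\ln d\le3 .$$

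*Proof.* The kernel $U\rho U^*$ has information $D(\rho\|\pi)$ and utility $\operatorname{tr}\rho x$. Conversely, let $\xi_U$ be a one-letter kernel on $\mathcal H$ with profile $\rho$. Averaging $V^*\xi_{VU}V$ over a Haar unitary $V$ gives $U\rho U^*$, and it does not increase information. Applying this to each letter of a block, and using (5) and convexity of $D$, proves the first formula.

The lower bound on $\lambda_{\det}$ is part 1 of Theorem 1, because $\chi(\omega)=S(\bar\omega)$ for a deterministic kernel.

For the upper bound, take $\rho$ with $\operatorname{tr}\rho x>\upsilon$, and apply Proposition 2 to $U\rho U^*$ with $\sigma=\pi$. Form the product of $n$ independent samples of the resulting deterministic kernel. By the law of large numbers, some such product has utility per letter above $\upsilon$ and information per letter below $G_1(\rho)\ln d+3$. ∎

**Example 1 (Random subspaces).** Let $x$ be a projection with $\tau(x)=\delta$, and let $\delta<\upsilon<1$. By symmetry and convexity we may take $\rho$ to be scalar on the range and on the kernel of $x$. Then
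$$\lambda(\upsilon)=\upsilon\ln\frac\upsilon\delta+(1-\upsilon)\ln\frac{1-\upsilon}{1-\delta},$$
$$\lambda_{\det}(\upsilon)=\Big(\sqrt{\upsilon(1-\delta)}-\sqrt{\delta(1-\upsilon)}\Big)^2\ln d+O(\ln\ln d).$$
The first value does not depend on $d$, while the second is unbounded for every non-trivial constraint. The fidelity between $(\upsilon,1-\upsilon)$ and $(\delta,1-\delta)$, which gives this coefficient, also occurs as a smoothing parameter in the single-copy bound of [12].

**Remark 1.** The minimizers of $D(\rho\|\pi)$ under a constraint on utility form the exponential family $\rho\propto e^{\beta x}$. For $G_1$ the corresponding family is $\rho\propto(c-x)^{-2}$, with $c$ above the spectrum of $x$. Indeed, these states give equality in
$$F(\rho,\pi)\le(c-\operatorname{tr}\rho x)\,\tau\big((c-x)^{-1}\big).$$

### 4.3 Qualitative example

We now obtain the separation sought in [4], with the input distribution fixed. In this subsection the spaces are separable, and information is $\mathbb E\,D(\omega_b\|\bar\omega)$. For deterministic kernels it still equals $S(\bar\omega)$. The proof needs Theorem 1 only for $n=1$.

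**Theorem 3 (Separation by infinity).** *For every $\epsilon>0$ there are a source and non-negative loss operators on a separable Hilbert space with the following properties.*

1. *Some kernel has zero loss and information less than $\epsilon$.*
2. *Every deterministic block kernel, of any length and with any separable auxiliary space, has infinite expected loss or infinite information.*

*Proof.* Let $p_0=1-t$ and $p_j=t2^{-j}$ for $j\ge1$. Put $d_0=1$, and for $j\ge1$ choose even $d_j\ge8$ with $\ln d_j\ge1/p_j$. Let $\mathcal H=\bigoplus_j\mathbb C^{d_j}$.

The input is $b=(j,U)$, where $j$ has law $p$ and $U$ is a Haar unitary on the $j$th summand. For $j\ge1$, let $P_b$ be the rotation by $U$ of a fixed projection of rank $d_j/2$ in that summand. For $j=0$, let $P_b$ project onto the summand. The loss is $(1-P_b)/p_j$.

The kernel $P_b/\operatorname{tr}P_b$ has zero loss. Its information is $H(p)+t\ln2$, which is less than $\epsilon$ for small $t$.

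Now take any block kernel with finite expected loss. We show that $S(\bar\omega)=\infty$. By averaging over $b_2,\dots,b_n$ and treating the other outputs as auxiliary, we may assume $n=1$; purity will not be used. Let $\bar\omega_j$ be the conditional mean given $j$, and let $\epsilon_j=\mathbb E[\operatorname{tr}\omega_b(1-P_b)\mid j]$. The expected loss is $\sum_j\epsilon_j$, and so $\epsilon_j\to0$.

Fix $j\ge1$, and write $\mathcal H=\mathbb C^{d_j}\oplus\mathcal H'$. Embed this space isometrically in $\mathbb C^{d_j}\otimes(\mathbb C\oplus\mathcal H')$ by
$$v\oplus v'\mapsto v\otimes1+e\otimes v',$$
where $e$ is a fixed unit vector. The operator $1-P_b$ on the first factor pulls back to an operator bounded by $1-P_b$ on $\mathcal H$. We thus obtain a kernel for the invariant source in dimension $d_j$, whose profile has mass at most $\epsilon_j$ outside a subspace of half the dimension. By monotonicity of fidelity, this profile has $G_1\ge\frac12-\sqrt{\epsilon_j}$.

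Theorem 1 applies although the auxiliary space is infinite-dimensional. To see this, let $Q$ project onto the first $m$ eigenvectors of $\bar\omega_j$, and let $\phi$ be the first eigenstate. Replace $\omega_b$ by $Q\omega_bQ+\operatorname{tr}[(1-Q)\omega_b]\,\phi$. The new kernel needs only a finite-dimensional auxiliary space. The spectrum of its mean is obtained by merging eigenvalues, so the entropy does not increase. Its profile converges to the original one as $m\to\infty$.

Therefore, for all large $j$,
$$S(\bar\omega_j)\ge\big(\tfrac12-\sqrt{\epsilon_j}\big)\ln d_j-\kappa_0(d_j)\ge\frac1{4p_j}.$$
By concavity, $S(\bar\omega)\ge\sum_jp_jS(\bar\omega_j)=\infty$. ∎

## 5 Application: Visible compression of mixed states

### 5.1 Unitary orbits and the worst case

**Theorem 4 (Rates of a unitary orbit).** *Let $d\ge8$, and let $\rho$ be any state on $\mathbb C^d$. The kernel $U\rho U^*$ with Haar input has rates satisfying*
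$$-\kappa(d)\le R_{\rm cr}-G_1(\rho)\ln d\le3,\qquad-\kappa(d)\le R-G_2(\rho)\ln d\le3 .$$

*Proof.* The upper bound on $R_{\rm cr}$ follows from Proposition 2 and (2). For the lower bound, apply (1) and part 1 of Theorem 1 for each value of the common random variable. The average of the resulting profiles tends to $\rho$ as the error vanishes, and $G_1$ is convex and continuous.

For the upper bound on $R$, let $f$ attain $G_2(\rho)$. If $f=0$, the bound is trivial. Otherwise put $p=\tau(f^2)$, and write $\rho=p\rho'+(1-p)\rho''$ with $\rho'=f^2/(pd)$. Then $F(\rho',\pi)=\tau(f)^2/p$.

By Uhlmann's theorem, $U\rho'U^*$ has a purification $\psi(U)$ on $\mathbb C^d\otimes\mathbb C^d$ whose fidelity with a fixed maximally entangled state is $F(\rho',\pi)$. The state $p\,\psi(U)\oplus(1-p)U\rho''U^*$ on $\mathbb C^d\otimes(\mathbb C^d\oplus\mathbb C)$ extends $U\rho U^*$. By (2) and (3),
$$R\le2\ln2+\big[2(p-\tau(f)^2)+1-p\big]\ln d=2\ln2+G_2(\rho)\ln d .$$

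For the lower bound on $R$, consider codes with vanishing error. Their profiles tend to $\rho$, and $S(A^n\mid\mathbf U)/n\to S(\rho)$ by (4). Part 2 of Theorem 1 gives
$$R\ge G_2(\rho)\ln d-\tfrac12D(\rho\|\pi)-\kappa_0(d). \tag{16}$$

It remains to remove the middle term. Put $m=\lceil d/\ln d\rceil$, and obtain $\tilde\rho$ from $\rho$ by averaging its $m$ largest eigenvalues. Then $\tilde\rho\le1/m$, and so $D(\tilde\rho\|\pi)\le\ln\ln d$.

We have $\tilde\rho=\mathbb E\,V\rho V^*$ for a random permutation $V$ of those eigenvectors. An encoder for the orbit of $\tilde\rho$ can sample $V_1,\dots,V_n$ privately and apply a code for $\rho$ to the inputs $U_iV_i$. The error does not increase. Hence the rate for $\rho$ is at least the rate for $\tilde\rho$.

Finally, take a minimizer $f$ for $G_2(\tilde\rho)$ and set these $m$ coordinates to zero. The result is admissible for $\rho$. Since $f\le2$ and $\tau(f)\le1$, we get $G_2(\rho)\le G_2(\tilde\rho)+8m/d$. As $8(m/d)\ln d\le11$, inequality (16) for $\tilde\rho$ proves the claim. ∎

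**Corollary 1 (Largest rates at given information).** *Let $d\ge8$ and $\lambda\ge0$. With suprema over all sources and all kernels on $\mathbb C^d$ with information at most $\lambda$,*
$$-\kappa(d)\le\sup R_{\rm cr}-(1-e^{-\lambda})\ln d\le3,$$
$$-\kappa(d)\le\sup R-\min\{1,2(1-e^{-\lambda})\}\ln d\le3 .$$
*The same bounds hold for the suprema over sources with finitely many values.*

*Proof.* For any such kernel, $F\ge e^{-D}$ and Jensen's inequality give $\mathbb E\,F(\rho_b,\bar\rho)\ge e^{-\lambda}$. Proposition 2 and (2) now bound $R_{\rm cr}$. For $R$, purify each $\rho_b$ in dimension $d^2$ with maximal overlap with a fixed purification of $\bar\rho$. Then (2) and (3) give $R\le2(1-e^{-\lambda})\ln d+\ln2$. Also $R\le\ln d$.

For the lower bound on $R_{\rm cr}$, take the orbit of a normalized projection $\rho$ of rank $\lceil de^{-\lambda}\rceil$, and use (7) and part 1 of Theorem 1 as above. For $R$, do the same with $\lambda$ replaced by $\min\{\lambda,\ln2\}$, and use (16). In either case the total error is at most
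$$\kappa_0(d)+\tfrac12\ln2+\frac{2\ln d}d<\kappa(d).$$

To obtain finite sources, round $U$ measurably to a point $\hat U$ of a finite net, with $\|\hat U-U\|\le t$. The kernel $\hat U\rho\hat U^*$ has information at most $D(\rho\|\pi)$. Its codes are block kernels for the invariant source. As the error vanishes, their mean profiles tend to a state within $2t$ of $\rho$ in trace norm. Without common randomness, we also have $S(A^n\mid\mathbf U)/n\to S(\rho)$. Theorem 1 and continuity of $G_1$ and $G_2$ give the same lower bounds for small $t$. ∎

### 5.2 An incompressible source with one bit of information

By Corollary 1, one bit is the least information at which $R$ can equal $\ln d$ to first order. At this threshold we can give an explicit source, with no error term. The following inequality is proved by the method of Lieb and Ruskai [16]. Our use of it is analogous to the argument of Christandl and Winter [5] for states with symmetric or antisymmetric support.

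**Proposition 6 (Twirling inequality).** *Let $W$ be a random unitary on $\mathcal H$ such that $\mathbb E\,W^*YW=\Pi Y$ for all $Y$. Let $\omega_W$ be a kernel on $\mathcal H\otimes\mathcal K$, and put $\bar\omega'=\mathbb E\,W\omega_WW^*$. Then*
$$S(\bar\omega)+S(\bar\omega')\ge\ln\dim\mathcal H+\mathbb E\,S(\omega_W^{\mathcal H}).$$

*Proof.* By continuity, we may assume that all the states are invertible. Put $\sigma=\Pi\bar\omega=\Pi\bar\omega'$ and
$$\mu_W=\exp\big(\ln\bar\omega-\ln\sigma+\ln(W^*\bar\omega'W)\big).$$
Lieb's theorem [15, Theorem 6] states that $Y\mapsto\operatorname{tr}\exp(B+\ln Y)$ is concave on positive definite operators, for every Hermitian $B$. Since $\mathbb E\,W^*\bar\omega'W=\sigma$, it gives $\mathbb E\operatorname{tr}\mu_W\le1$. By Klein's inequality,
$$0\le\mathbb E\operatorname{tr}\omega_W(\ln\omega_W-\ln\mu_W)=S(\bar\omega)+S(\bar\omega')-S(\sigma)-\mathbb E\,S(\omega_W).$$
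Concavity of entropy gives $S(\sigma)\ge\ln\dim\mathcal H+\mathbb E\,S(\omega_W^{\mathcal K})$. The Araki–Lieb inequality $S(\omega_W)+S(\omega_W^{\mathcal K})\ge S(\omega_W^{\mathcal H})$ completes the proof. ∎

Let $d=2^m$ with $m\ge1$. Choose $W$ uniformly among the $d^2$ tensor products of Pauli matrices, including the identity, and measure it in the state $\pi$. The *Pauli source* has as its input $b$ the observable $W$ together with the outcome. The state $\rho_b$ is the normalized projection $P_b/\operatorname{tr}P_b$ onto the corresponding eigenspace. There are $2d^2-1$ inputs.

**Theorem 5 (Pauli source).** *For every $d=2^m$ with $m\ge1$, the Pauli source has*
$$\chi=(1-d^{-2})\ln2,\qquad R=\ln d,\qquad\tfrac12\ln d\le R_{\rm cr}\le\tfrac12\ln d+3 .$$

*Proof.* The mean of $\rho_b$ given $W$ is $\pi$, and $P_b$ has rank $d/2$ unless $W=1$. This gives $\chi$. The upper bound on $R$ is trivial, and that on $R_{\rm cr}$ follows from Proposition 2, because $F(\rho_b,\pi)\ge\frac12$.

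For the lower bounds, it suffices to consider codes with $M\le d^n$. By (1), the corresponding kernel $\omega_{\mathbf b}$ acts on a space of dimension at most $d^{3n}$. Put
$$P_{\mathbf b}=\bigotimes_iP_{b_i},\qquad\mathbf W=\bigotimes_iW_i,\qquad\epsilon=\mathbb E\operatorname{tr}\omega_{\mathbf b}(1-P_{\mathbf b}).$$
The number $\epsilon$ is at most the error of the code.

Conjugation by $\mathbf W$ fixes $P_{\mathbf b}\omega_{\mathbf b}P_{\mathbf b}$. By the gentle measurement lemma, this operator has mean trace norm distance at most $2\sqrt\epsilon$ from $\omega_{\mathbf b}$. Hence $\bar\omega'=\mathbb E\,\mathbf W\omega_{\mathbf b}\mathbf W$ satisfies $\|\bar\omega'-\bar\omega\|_1\le4\sqrt\epsilon$.

Apply Proposition 6 on $\mathcal H^{\otimes n}$ to the kernel $\omega_{\mathbf W}=\mathbb E[\omega_{\mathbf b}\mid\mathbf W]$. With (1) and (4), it gives
$$2\ln M+6\sqrt\epsilon\,n\ln d+\ln2\ \ge\ n\ln d+\mathbb E\,S(\omega_{\mathbf W}^{A^n}). \tag{17}$$

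Without common randomness, the mean distance of $\omega_{\mathbf W}^{A^n}$ from $\pi^{\otimes n}$ is at most the error. The last term of (17) is then $n\ln d-o(n)$, and $R\ge\ln d$.

With common randomness, apply (17) for each value of the common variable, drop the last term and average. The mean of $\epsilon$ is at most the error, so the mean of $\sqrt\epsilon$ tends to zero. Thus $R_{\rm cr}\ge\frac12\ln d$. ∎

**Remark 2.** For a finite source, $R$ is the regularized entanglement of purification of the joint classical–quantum state [7]. Theorem 5 therefore gives such a state with mutual information below one bit and with the largest possible regularized entanglement of purification.

## 6 Discussion

We have measured how far the separation of deterministic and non-deterministic kernels in [4] extends when the source is fixed. For Shannon information, a mixture of deterministic kernels needs only a logarithmic excess over the information, and an infinite separation is impossible. For a full matrix algebra, the excess can be proportional to $\ln d$ while the information stays bounded. Long blocks do not remove it, and in infinite dimension it can be infinite.

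For visible compression, the gap whose positivity was proved in [19] is unbounded, and Corollary 1 gives its largest size to first order for each fixed value of the information. For $0<\lambda\le\ln2$, common randomness halves the worst-case rate to first order. The proofs suggest the reason. A sender without common randomness transmits a purification, which lives in dimension $d^2$, whereas common randomness lets her transmit a vector in dimension $d$.

The general lower bounds are informative only in large dimension, and we have not optimized their constants. The term $\ln\ln d$ comes from the factor $k$ in Proposition 5. Theorem 5 shows that it can be dropped from Corollary 1 when $\lambda=\ln2$ and $d$ is a power of two. We do not know whether it can be replaced by a constant in general.
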